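# Minimum time for decompression in a planar convex trap

Claude

*Autonomous unpublished manuscript*

**Abstract.** An overdamped Brownian particle in a non-repulsive harmonic trap cannot be decompressed faster than it diffuses freely. We ask whether this limit comes from the sign of the stiffness or from the harmonic shape. In the plane, we connect a Gaussian state of length $L\ge1$ and width $w\le1$ to a round one of unit size, within total variation distance $\delta\le1/20$. All convex potentials of finite, but arbitrarily large, stiffness are allowed. Harmonic traps need a time $(1-w^2)/2-O(\delta)$, whatever $L$. We prove that the minimum time over convex traps lies between $c\Theta-w^2/2$ and $C\Theta$, where $\Theta=\min\{L^{-2}\ln(1/\delta),L^{-1}\}$ and $c,C$ are universal. This determines its order for sufficiently thin initial states, and the gain over harmonic traps is unbounded as $L\to\infty$. The protocol winds the cloud into a spiral, so that diffusion only has to fill the gaps between the turns.

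## I. Introduction

A trapped colloid can be driven between two equilibrium states much faster than it relaxes on its own [1]. When the potential is unrestricted, any connection time is possible, and the least dissipative protocol is known [2,3]. Fast decompression, however, then requires a repulsive potential.

Plata, Guéry-Odelin, Trizac and Prados [4] studied a one-dimensional harmonic trap with stiffness $0\le\kappa\le\kappa_{\max}$. They found that decompression from $\kappa_{\rm i}$ to $\kappa_{\rm f}$ takes at least $(1-\kappa_{\rm f}/\kappa_{\rm i})/2$, in units of the final relaxation time. For strong decompression this gives a critical time $1/2$, which no increase of $\kappa_{\max}$ can lower. Later work has treated minimum times under temperature control [5], and bounds on the rate of change of the controls [6]. The closest study in two dimensions is that of Patrón, Plata and Prados [7], who solved the minimum-time problem for a Brownian gyrator with a two-parameter non-repulsive potential, mainly for $\kappa_{\max}\to\infty$. In Refs. [4–7] the traps are harmonic.

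The constraint of Ref. [4] makes sense for any potential: its curvature must lie in $[0,\kappa_{\max}]$. Does the critical time survive when the shape of the trap is free? On the line it does, since no convex potential lets the variance grow faster than free diffusion. One might expect the same in the plane, because a convex potential never increases the distance between two particles that feel the same noise.

Here we show that it does not survive. If the initial cloud is long, and $\kappa_{\max}$ may be taken large enough, its narrow direction can be decompressed in a time that vanishes as its length grows. For thin clouds we find the minimum time up to a universal factor, uniformly in the length and in the accuracy.

Several ingredients come from elsewhere. Space-filling maps have been used to approximate higher-dimensional laws by images of one-dimensional noise [8], although without convex potentials or diffusion. Our winding step is an instance of Moreau's sweeping process [9]. The final correction is a Doob transform [10], estimated in the spirit of heat-flow transport [11].

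Section II states the problem and the result. Harmonic traps are dealt with in Sec. III, and general convex traps in Sec. IV. The two regimes of the minimum time are discussed in Sec. V, and Sec. VI concludes. Three estimates are deferred to the appendices.

## II. The control problem

### A. Statement

The target is equilibrium in an isotropic trap of stiffness $\kappa_{\rm f}$. We measure lengths in units of $\sqrt{k_BT/\kappa_{\rm f}}$ and times in units of $\gamma/\kappa_{\rm f}$, where $\gamma$ is the friction coefficient. The position $X_t\in\mathbb R^2$ obeys

$$dX_t=-\nabla V(X_t,t)\,dt+\sqrt2\,dW_t. \tag{1}$$

A protocol is *admissible* if $V$ is measurable in $t$, $\nabla V(0,t)$ is bounded, and

$$0\le\nabla^2V\le\kappa_{\max}I \tag{2}$$

for some finite $\kappa_{\max}$, which may depend on the protocol. Hessian bounds are understood almost everywhere, for functions with Lipschitz gradient.

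Initially the particle is at equilibrium in a trap with principal stiffnesses $\kappa_\parallel\le\kappa_{\rm f}\le\kappa_\perp$. The states to be connected are thus

$$\rho_{\rm i}=N\big(0,\operatorname{diag}(L^2,w^2)\big),\qquad \rho_{\rm f}=N(0,I),$$

with $L=\sqrt{\kappa_{\rm f}/\kappa_\parallel}\ge1$ and $w=\sqrt{\kappa_{\rm f}/\kappa_\perp}\le1$. We write $\|\mu-\nu\|=\sup_A|\mu(A)-\nu(A)|$. Let $t^{\min}(\delta)$ be the infimum of the durations $t_{\rm f}$ of admissible protocols whose final law is within $\delta$ of $\rho_{\rm f}$ in this distance.

**Main result.** *There are universal constants $c,C>0$ such that, for all $L\ge1$, $0<w\le1$ and $0<\delta\le1/20$,*

$$c\,\Theta-\frac{w^2}{2}\ \le\ t^{\min}(\delta)\ \le\ C\,\Theta,\qquad \Theta=\min\left\{\frac{\ln(1/\delta)}{L^2},\frac1L\right\}. \tag{3}$$

Below, $c$ and $C$ denote positive universal constants that may change from line to line, and $a\asymp b$ means $ca\le b\le Ca$. The standard normal density, distribution function and upper tail are $\phi$, $\Phi$ and $\bar\Phi$.

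### B. Instantaneous operations

By convexity, two solutions of (1) with the same noise never move apart. Protocols therefore do not increase the distance $\inf\langle\min(1,|X-Y|)\rangle$ between laws, where the infimum runs over couplings. This distance metrises weak convergence.

We call $\nu$ *accessible from $\mu$ in time $t$* if it is a weak limit of the outputs of admissible protocols started from $\mu$, with durations of upper limit at most $t$. By the previous remark, such steps can be concatenated and their times add. Weak limits of laws accessible in time $t$ are again accessible in time $t$.

A *kick* is a map $\nabla\chi$ with $0\le\nabla^2\chi\le I$. The projection onto a closed convex set is a kick. So is $(x_1,x_2)\mapsto(g(x_1),0)$ when $0\le g'\le1$.

*The image of a law under a kick is accessible in zero time.* To see this, put $U=|x|^2/2-\chi$ and, for $0<s<1$,

$$V_s(y)=\max_x\left[U(x)-\frac{|x-y|^2}{2s}\right].$$

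At $y=x-s\nabla U(x)$ we have $\nabla V_s(y)=\nabla U(x)$ and $\nabla^2V_s=\nabla^2U(I-s\nabla^2U)^{-1}$, which lies between $0$ and $I/(1-s)$. The noiseless flow of $V_s$ is therefore $x\mapsto x-s\nabla U(x)$. Multiply the potential by a constant so that $s$ reaches $1-\Delta$ in a time $\Delta$. By Itô's formula and convexity, the noise changes the endpoint by at most $4\Delta$ in mean square. Letting $\Delta\to0$ gives $\nabla\chi$.

To return to total variation, append an arbitrarily short stay in the final trap. Its Gaussian transition kernel preserves $\rho_{\rm f}$ and turns weak convergence into convergence in total variation. Since no protocol increases total variation, we obtain the following criterion.

**Criterion.** *Suppose that $\rho_{\rm f}$ is accessible from $\nu$ in time $t$, that $\nu'$ is accessible from $\rho_{\rm i}$ in zero time, and that $\|\nu-\nu'\|\le\delta/2$. Then $t^{\min}(\delta)\le t$.*

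## III. Harmonic traps

Consider a harmonic trap with any time-dependent centre and any stiffness matrix $\kappa(t)\ge0$, rotating ones included. The state stays Gaussian, and its covariance obeys $\dot\Sigma=2I-\kappa\Sigma-\Sigma\kappa$. If $\lambda$ is the smallest eigenvalue of $\Sigma$ and $e$ a unit eigenvector, then $\dot\lambda=2-2\lambda\,e\cdot\kappa e\le2$ for almost all $t$. Some marginal of the final state therefore has variance $\lambda\le w^2+2t_{\rm f}$.

The interval of radius one about the mean of this marginal has probability $2\Phi(\lambda^{-1/2})-1$. Under the target, its probability is at most $2\Phi(1)-1$. On $[3/4,1]$, the derivative of $2\Phi(\lambda^{-1/2})$ is at most $-\phi(1)<-1/5$. Accuracy $\delta\le1/20$ thus requires $\lambda\ge1-5\delta$.

Conversely, one may switch off the transverse stiffness while compressing the long axis. The harmonic minimum time therefore satisfies

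$$\frac{1-w^2-5\delta}{2}\le t_{\rm h}^{\min}(\delta)\le\frac{1-w^2}{2}. \tag{4}$$

This is the limit found in Ref. [4], and the length $L$ plays no role in it.

## IV. Convex traps

We build the protocol in Secs. IV A–D and prove the lower bound in Sec. IV E.

### A. Winding with a rotating slit

Let $n_\theta=(\sin\theta,-\cos\theta)$ and $e_\theta=(\cos\theta,\sin\theta)$, so that $n'=e$ and $e'=-n$. Take a convex function $p$ on $[0,\infty)$ with locally Lipschitz derivative, $p(0)=0$ and $p'(0)>0$. The slit

$$S_\theta=\{x:\ |x\cdot n_\theta|\le p(\theta)\}$$

opens as it rotates. Its walls envelop the curves $\pm y(\theta)$, where

$$y=p\,n_\theta+p'e_\theta,\qquad y'=(p+p'')\,e_\theta .$$

Joining $y(0)$ to $-y(0)$ by a segment gives a double spiral $\Gamma$. We parametrise it by arclength $s\in\mathbb R$, with $\Gamma(-s)=-\Gamma(s)$. The point $y(\theta)$ has arclength $s(\theta)=p'(\theta)+\int_0^\theta p$.

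*For every law of $s$, the law of $\Gamma(s)$ is accessible in zero time from that of $(s,0)$.* In other words, a line can be wound up without any loss of length.

By symmetry it suffices to follow $s\ge0$. Define the partly wound line by

$$x_\theta(s)=\begin{cases}\Gamma(s),& s\le s(\theta),\\ y(\theta)+[s-s(\theta)]\,e_\theta,& s>s(\theta).\end{cases}$$

Then $x_0(s)=(s,0)$, and

$$\partial_\theta x_\theta(s)=-[s-s(\theta)]_+\,n_\theta. \tag{5}$$

The straight part lies on the wall of $S_\theta$ with outward normal $n_\theta$. The wound part lies in $S_\theta$: for $u=\theta-\theta'\ge0$, convexity gives

$$|y(\theta')\cdot n_\theta|=|p(\theta')\cos u+p'(\theta')\sin u|\le p(\theta')+u\,p'(\theta')\le p(\theta).$$

The right-hand side of (5) is locally Lipschitz in $\theta$, so

$$x_{\theta-\Delta}=x_\theta+\Delta[s-s(\theta)]_+n_\theta+O(\Delta^2).$$

The projection onto $S_\theta$ therefore sends $x_{\theta-\Delta}(s)$ to $x_\theta(s)+O(\Delta^2)$. Projections are 1-Lipschitz, so these errors at most add. Successive projections onto $S_\Delta,S_{2\Delta},\dots,S_\theta$ thus send $(s,0)$ to $x_\theta(s)+O(\Delta)$. Each of them is a kick, and the claim follows on letting $\Delta\to0$ and then $\theta\to\infty$.

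The same argument applies to any dilate $\Lambda\Gamma$, with $p$ replaced by $\Lambda p$.

### B. Diffusion from the spiral

We use two spirals, with $\epsilon$ smaller than a universal constant. For each one we also fix a function $h$, comparable to the gap between turns, and a variance $b$.

- **(a) Constant gap.** Take $p=\epsilon\theta$, $h=\epsilon$ and $b=\epsilon^2$.
- **(b) Growing gap.** Take $p=\epsilon\theta$ for $\theta\le1/\epsilon$ and $p=e^{\epsilon\theta-1}$ afterwards, with $h(y)=\epsilon\max(1,|y|)$ and $b=K\epsilon$. The universal constant $K$ is fixed in Appendix B.

In both cases we define a measure $\mu$ and a probability law $m$ on $\Gamma$, and a variance $\beta$, by

$$d\mu=\min(h,\sqrt b)\,ds,\qquad m=\mathcal N^{-1}e^{-|y|^2/2}\mu,\qquad \beta=\frac b{1-b}. \tag{6}$$

The normalisation satisfies $\mathcal N\asymp1$ (Appendix C).

Let $\rho=m*N(0,\beta I)$ be the result of free diffusion for a time $\beta/2$. Completing the square gives

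$$\rho(X)=\frac{e^{-|X|^2/[2(1+\beta)]}}{2\pi\beta\mathcal N}\,G\!\left(\frac X{1+\beta}\right),\qquad G(x)=\int e^{-|x-y|^2/2b}\,d\mu(y). \tag{7}$$

In Appendix A we show that, uniformly in $x$,

$$G(x)\asymp b\quad\text{in case (a)},\qquad G(x)\asymp b\,e^{-d(x)^2/2b}\quad\text{in case (b)}. \tag{8}$$

Here $d(x)$ is the distance from $x$ to the complete logarithmic double spiral $\Gamma_\infty$ that coincides with $\Gamma$ outside the disc of radius $2$.

In case (a), the density $\rho$ is already Gaussian up to a bounded factor, and we set $F(X)=X/\sqrt{1+\beta}$.

In case (b), deep valleys remain between the distant turns. Appendix B constructs a gradient map $F$ that closes them. It satisfies $I/4\le DF\le2I$ and $\rho(X)\asymp e^{-|F(X)|^2/2}$.

In both cases, a change of variables shows that

$$\text{the image of }\rho\text{ under }F\text{ has density }f\rho_{\rm f},\qquad A^{-1}\le f\le A, \tag{9}$$

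with $A$ universal.

### C. Removal of the remaining error

Letting the factor $f$ relax would take a time of order one. Instead, we cancel it by changing the mass distribution along the spiral.

*There are a universal $\Lambda\ge1$ and a function $k_0$, with $A^{-1}\le k_0\le A$, such that $k_0m$ is a probability law and $\rho_{\rm f}$ is accessible in time $\Lambda^2\beta$ from the dilate of $k_0m$ by $\Lambda$.*

Let $\tau=\beta/2$, and let $P_tf(x)=\langle f(e^{-t}x+\sqrt{1-e^{-2t}}\,Z)\rangle$, with $Z\sim N(0,I)$, be the semigroup of the final trap. Define

$$g=\frac1{P_\tau f},\qquad k_\tau=(P_\tau g)\circ F,\qquad k_t=e^{(\tau-t)\nabla^2}k_\tau\quad(0\le t\le\tau),$$

where $e^{t\nabla^2}$ is the heat semigroup. All these functions take values in $[A^{-1},A]$. Consider the following auxiliary process, whose potentials need not be convex.

1. Start from $k_0m$ and use the potential $-2\ln k_t$ for $0\le t<\tau$. The law at time $t$ is $k_t\,e^{t\nabla^2}m$.
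2. Apply $F$. By (9), the law becomes $(P_\tau g)f\rho_{\rm f}$.
3. Use the potential $|x|^2/2-2\ln P_{\tau-t}g$ for $0\le t\le\tau$. The law is $(P_{\tau-t}g)(P_tf)\rho_{\rm f}$, which ends at exactly $\rho_{\rm f}$.

The laws in steps 1 and 3 are verified by substitution in the Fokker–Planck equation. Mass is conserved, so $k_0m$ is normalised.

We now bound the curvatures. Differentiating the Gaussian kernel gives $|\nabla g|\le C\tau^{-1/2}$ and $\|\nabla^2g\|\le C/\tau$. The operator $P_t$ preserves both bounds, so the Hessian in step 3 is bounded in norm by $\eta=C/\tau$.

Since $F$ is 2-Lipschitz, we also have $|\nabla k_t|\le C\tau^{-1/2}$. Placing one more derivative on the heat kernel bounds the Hessian in step 1 by $\eta=C/\sqrt{\tau(\tau-t)}$. Over the whole process, therefore,

$$\int\eta\,dt\le C,\qquad\text{independently of }\tau. \tag{10}$$

A bounded overall compression now restores convexity. Let $Y_t$ be the auxiliary process and $U$ its potential. Let $\lambda(t)$ obey $\dot\lambda=-\eta\lambda$, be halved at step 2, and end at $1$. Its initial value $\Lambda=2\exp\int\eta\,dt$ is universal by (10).

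In the time $t'$ defined by $dt'=\lambda^2dt$, the process $X=\lambda Y$ solves (1) with

$$V(x)=U(x/\lambda)+\frac{\eta\,|x|^2}{2\lambda^2},\qquad \nabla^2V=\frac{\nabla^2U+\eta I}{\lambda^2}\ge0 .$$

Step 2 becomes $x\mapsto(\lambda_-/2)F(x/\lambda_-)$, where $\lambda_-$ is the value just before the halving. This map is a kick. The stiffness is bounded except at the very end of step 1, which we stop slightly early before passing to the limit. The total duration is at most $2\tau\Lambda^2=\Lambda^2\beta$, as claimed.

### D. The complete protocol

It remains to load the spiral with the law $k_0m$. Use the coordinate $\sigma=\epsilon s$ along $\Gamma$, and let $S$ be the increasing map that sends $N(0,1)$ to the law of $\sigma$ under $k_0m$. Appendix C shows that

$$S'(z)\le C(1+|z|)\quad\text{in case (a)},\qquad S'(z)\le C\quad\text{in case (b)}. \tag{11}$$

The protocol begins with the map

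$$(x_1,x_2)\mapsto\big(\Lambda\epsilon^{-1}S(x_1/L),\,0\big), \tag{12}$$

continues by winding onto $\Lambda\Gamma$, and ends with the process of Sec. IV C. The map (12) is a kick provided that its slope is at most one. There are three cases.

1. **$L$ large and $\ln(1/\delta)>L$.** Use spiral (b). By (11), the map (12) is a kick for $\epsilon=C/L$. The Criterion, with $\nu'=\nu$, gives $t^{\min}\le\Lambda^2\beta\le C/L$.

2. **$L$ large and $\ln(1/\delta)\le L$.** Use spiral (a), and freeze $S$ outside $[-R,R]$, where $R^2=2\ln(2/\delta)$. This changes the loaded law by at most $2\bar\Phi(R)\le\delta/2$. The map (12) is now a kick for $\epsilon=CR/L$, which is at most $CL^{-1/2}$ and hence small. The Criterion gives $t^{\min}\le C\epsilon^2\le CL^{-2}\ln(1/\delta)$.

3. **$L$ below a universal constant.** Then $\Theta\ge L^{-2}\ge c$, and (4) suffices.

This proves the upper bound in (3).

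### E. Lower bound

Take any admissible protocol of accuracy $\delta$ and duration $t_{\rm f}$, and set $v=w^2+2t_{\rm f}$. We must prove $v\ge c\Theta$. Since $\Theta\le1$, we may assume $v\le1$.

Write $X_0=(LZ,wZ')$ with $Z,Z'$ independent standard normals. Decompose the final position as

$$X=\bar X(Z)+\xi,\qquad \bar X(z)=\langle X\mid Z=z\rangle .$$

Trajectories with the same noise do not separate, so the curve $\bar X$ is $L$-Lipschitz.

Likewise, shifting $Z'$ by $a$ and $W_t$ by $\int_0^tu$ moves $X$ by at most

$$w|a|+\sqrt2\int_0^{t_{\rm f}}|u|\,dt\le\sqrt v\left(a^2+\int_0^{t_{\rm f}}|u|^2dt\right)^{1/2}.$$

Gaussian concentration [12] states that a real functional with this Lipschitz property differs from its mean by more than $k\sqrt v$ with probability at most $2e^{-k^2/2}$. Applied to both coordinates, it gives

$$P\big(|\xi|>k\sqrt v\ \big|\ Z\big)\le4e^{-k^2/4}. \tag{13}$$

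The final state is thus concentrated in a tube around a curve. We show that this tube must cover much of the target's mass outside a suitable circle. Choose

$$r=\min\left\{v^{-1/2},\ \sqrt{2\ln\frac1{10\delta}}\right\},\qquad q=\rho_{\rm f}(|x|>r)=e^{-r^2/2}.$$

Then $r\ge1$, $r\sqrt v\le1$ and $\delta\le q/10$.

*First, the curve rarely goes far out.* By (13), $|\xi|\le3\sqrt v$ with conditional probability at least $1/2$. Using $(r-a)_+^2\ge r^2-2ra$, we find for $k\ge0$

$$P\big(|\bar X(Z)|>r-k\sqrt v\big)\le2P\big(|X|>r-(k+3)\sqrt v\big)\le2\big(qe^{k+3}+\delta\big)\le Cqe^k. \tag{14}$$

*Second, the noise rarely accounts for an excursion.* Splitting according to the integer part of $|\xi|/\sqrt v$, Eqs. (13) and (14) give

$$P\big(|X|>r,\ |\xi|>M\sqrt v\big)\le Cq\sum_{k\ge M}e^{k-k^2/4}\le\frac q{10} \tag{15}$$

for a universal integer $M$.

*Third, only a short piece of the curve is available.* Define $z_*$ by $2\bar\Phi(z_*)=q/10$. Then $z_*\ge1$, and $\bar\Phi(z)\ge ce^{-z^2}$ implies $z_*\ge cr$. On $[-z_*,z_*]$ we thus have

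$$\phi\ge\phi(z_*)\ge z_*\bar\Phi(z_*)\ge crq .$$

Divide this interval into equal pieces of length between $\sqrt v/(2L)$ and $\sqrt v/L$. Call a piece active if $|\bar X|>r-M\sqrt v$ somewhere on it, and let $J$ be the number of active pieces. The curve varies by at most $\sqrt v$ on each piece. Equation (14) with $k=M+1$ then gives $J(\sqrt v/2L)\,crq\le Cq$, that is,

$$J\le\frac{CL}{r\sqrt v}. \tag{16}$$

*Finally, we compare areas.* The event $|X|>r$ has probability at least $9q/10$. Remove from it the event in (15) and the event $|Z|>z_*$. What remains has probability at least $7q/10$, and on it $Z$ lies in an active piece. Hence $X$ lies in the part of $\{|x|>r\}$ covered by $J$ fixed discs of radius $(M+1)\sqrt v$.

The target must give this set a mass of at least $6q/10$. Its density there is at most $q/2\pi$, so $Jv\ge c$. Together with (16), this yields

$$L\sqrt v\ge cr .$$

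If $r=v^{-1/2}$, we get $v\ge c/L$. Otherwise we get $v\ge cL^{-2}\ln(1/\delta)$. This completes the proof of (3).

## V. Regimes of the minimum time

For thin initial states, $w^2\le c\Theta$, the two sides of (3) have the same order. This covers all $\delta\le1/20$ when $w$ is less than a small constant times $1/L$. Restoring units, there are two regimes.

1. **Moderate accuracy, $\ln(1/\delta)\le L$:**
$$t^{\min}\asymp\frac{\gamma}{\kappa_{\rm f}}\,\frac{\kappa_\parallel}{\kappa_{\rm f}}\,\ln\frac1\delta .$$
The target matters only up to a radius $R\asymp\sqrt{\ln(1/\delta)}$. The available length $LR$ covers that disc with gaps of order $R/L$, and diffusion fills them in a time of order $R^2/L^2$.

2. **High accuracy, $\ln(1/\delta)>L$:**
$$t^{\min}\asymp\frac{\gamma}{\kappa_{\rm f}}\sqrt{\frac{\kappa_\parallel}{\kappa_{\rm f}}} .$$
The time no longer depends on $\delta$. Beyond a radius of order $\sqrt L$, typical fluctuations cannot cross the gaps. The target is so dilute there that rare fluctuations supply enough mass, which the map $F$ then redistributes.

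Even for $\delta\to0$, the comparison with (4) shows a gain of at least $cL$ whenever $w\le1/2$. At fixed accuracy, the gain is at least of order $L^2$.

The lower bound used only that the force does not separate trajectories. It therefore holds as well for non-conservative Lipschitz forces $\mathcal F$ with $(\mathcal F(x)-\mathcal F(y))\cdot(x-y)\le0$. For thin states, such forces can improve the minimum time by no more than a constant factor.

## VI. Conclusions

In the plane, the critical decompression time $1/2$ belongs to harmonic traps and does not follow from non-negative stiffness alone. A convex trap cannot stretch a cloud, but it can roll it up, and thereby trade the length of the cloud for its width. For thin Gaussian states and a round target, Eq. (3) gives the order of the time that this trade requires.

The result concerns the overdamped model with large compression power. Each protocol has finite stiffness, but we have not estimated the $\kappa_{\max}$ required for given $L$ and $\delta$, nor the work performed. The constants in (3) have not been optimised. The sharp constants, the minimum time at fixed $\kappa_{\max}$, and the corresponding law in three dimensions remain open.

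## Appendix A: Density of the diffused spiral

We prove (8). In polar coordinates $(r,\psi)$, the point $y(\theta)$ has

$$r^2=p^2+p'^2,\qquad \psi=\theta-\pi/2+\arctan(p'/p).$$

For $\theta\ge1$, both spirals satisfy $1/2\le d\psi/d\theta\le1$, $dr/d\theta\asymp p'\asymp h$ and $ds/d\theta\asymp r$. The remaining part of $\Gamma$ has length $O(\epsilon)$ and lies within $2\epsilon$ of the origin. Outside that part, $ds\asymp r\,d\psi$, and successive crossings of a ray with $\Gamma$ are a distance $\asymp h$ apart.

A radial segment of length $\sqrt b$ thus contains at most $C(1+\sqrt b/h)$ crossings, each with weight $\min(h,\sqrt b)$. Where $h\le\sqrt b$, a segment of length $C\sqrt b$ contains at least $c\sqrt b/h$ crossings. Integrating over the angle gives, for discs $B$,

$$\mu\big(B(x,\sqrt b)\big)\le Cb\ \text{ for all }x,\qquad \mu\big(B(x,C\sqrt b)\big)\ge cb\ \text{ if }h(x)\le\sqrt b. \tag{A1}$$

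Summing the first bound over a grid of mesh $\sqrt b$ yields

$$\int e^{-|x-y|^2/4b}\,d\mu(y)\le Cb\quad\text{for all }x. \tag{A2}$$

Hence $G(x)\asymp b$ wherever $h(x)\le\sqrt b$. This settles case (a).

In case (b), a ray meets $\Gamma_\infty$ at radii in geometric progression of ratio $e^{\pi\epsilon}$, so

$$d(x)\le\pi\epsilon|x|. \tag{A3}$$

Where $h(x)\le\sqrt b$, we have $d^2/b\le\pi^2$, and (8) follows. It remains to treat $r=|x|$ with $\epsilon^2r^2>b$.

Let $r_j=r_0e^{\pi\epsilon j}$ be the crossing radii on the ray through $x$, with $r_0\le r<r_1$. For $r_j\in[r/2,2r]$, consider the arcs of $\Gamma$ given in complex notation by

$$y_j(\alpha)=r_je^{(\epsilon+i)\alpha}\,x/r,\qquad|\alpha|\le1 .$$

The rest of $\Gamma$ is at distance at least $cr$ from $x$. By (A2) and (A3), it contributes at most $Cb\,e^{-cr^2/b}\le Cb\,e^{-d^2/2b}$ to $G$, for small $\epsilon$.

On the arcs, $d\mu\asymp\sqrt b\,r\,d\alpha$, and

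$$\frac{d^2}{d\alpha^2}|x-y_j(\alpha)|^2=2rr_j\cos\alpha+O(\epsilon r^2)\asymp r^2 .$$

Arc $j$ therefore contributes at most $Cb\,e^{-d_j^2/2b}$, where $d_j\ge d$ is its distance from $x$. The nearest point of $\Gamma_\infty$ lies on one of these arcs, with $|\alpha|\le C\epsilon$. That arc contributes at least $cb\,e^{-d^2/2b}$, which proves the lower bound.

For the upper bound, note that $|x-y_j(\alpha)|$ is at least $|r-r_je^{\epsilon\alpha}|$ and at least $r|\alpha|/2$. It follows that

$$d_j\ge c|r_j-r|\ge c\epsilon r(|j|-1).$$

With (A3) and $\epsilon^2r^2>b$, this gives $\sum_je^{-(d_j^2-d^2)/2b}\le C$, and (8) is proved.

## Appendix B: The map that closes the valleys

The spiral $\Gamma_\infty$ is invariant under $x\mapsto-x$ and $x\mapsto e^{(\epsilon+i)\alpha}x$. Hence $d(x)=\epsilon|x|D(u)$, where $D$ is a $\pi$-periodic function of the phase $u=\epsilon^{-1}\ln|x|-\psi$. By (A3), $0\le D\le\pi$. Since $d$ is 1-Lipschitz, differentiation along a ray gives $|D'|\le2$.

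From now on $u$ denotes the phase of $X=(1+\beta)x$, which differs from that of $x$ by a constant. Equations (7) and (8) become

$$\rho(X)\asymp\exp\left[-\frac{|X|^2\,\big(1+\epsilon Q(u)\big)}{2(1+\beta)}\right],$$

where $Q$ is a translate of $D^2/[K(1+\beta)]$. Thus $Q$ is $\pi$-periodic, $0\le Q\le\zeta$ and $|Q'|\le\zeta$, with $\zeta=13/K$. We take $K\ge13$.

We solve $|\nabla\chi|^2=|X|^2(1+\epsilon Q)$ with $\chi=|X|^2a(u)/2$. Writing $a'=2\epsilon Y$, and $X^\perp$ for $X$ rotated by $\pi/2$, we have

$$\nabla\chi=(a+Y)X-\epsilon YX^\perp. \tag{B1}$$

The equation reads $(a+Y)^2+\epsilon^2Y^2=1+\epsilon Q$. We select the root

$$Y(a,Q)=\frac{\sqrt{(1+\epsilon^2)(1+\epsilon Q)-\epsilon^2a^2}-a}{1+\epsilon^2},$$

which has the sign of $1+\epsilon Q-a^2$. The interval $[1,1+\epsilon\zeta]$ is therefore forward invariant for $a'=2\epsilon Y(a,Q(u))$. The period map has a fixed point in this interval, and this gives a periodic solution.

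On that interval, $|\partial_aY|\le2$ and $|\partial_QY|\le\epsilon$, while $Y(1,0)=0$. Consequently $a-1$, $a'$, $Y$ and $dY/du$ are all bounded in absolute value by $C\epsilon\zeta$. Since $|\nabla u|\le2/(\epsilon|X|)$, differentiating (B1) gives

$$\|\nabla^2\chi-I\|\le C\zeta,$$

with $C$ independent of $K$. We fix $K$ so that the right-hand side is at most $1/2$.

Then $F=\nabla\chi/\sqrt{1+\beta}$ is a bi-Lipschitz bijection of the plane. It satisfies $I/4\le DF\le2I$ and $\rho\asymp e^{-|F|^2/2}$, as required.

## Appendix C: Loading the spiral

We prove (11). Where $p=\epsilon\theta$, we have $s=\epsilon+\epsilon\theta^2/2$, and so $|y|^2=2\sigma-\epsilon^2$. Where $p=e^{\epsilon\theta-1}$, we have $\sigma+1/2=(1+\epsilon^2)p$, and so $|y|^2=(\sigma+1/2)^2/(1+\epsilon^2)$.

Substituting in (6) shows that $\mathcal N\asymp1$. Since $k_0\asymp1$, the density $\varrho$ of $\sigma$ under $k_0m$ satisfies

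$$\varrho(\sigma)\asymp\begin{cases}e^{-|\sigma|}&\text{(a)},\\[4pt] \min\big(1+|\sigma|,\epsilon^{-1/2}\big)\exp\left[-\dfrac{(|\sigma|+1/2)^2}{2(1+\epsilon^2)}\right]&\text{(b)}.\end{cases}$$

Consider a point with $\sigma=S(z)\ge0$; the other sign is treated in the same way. Put $H(\sigma)=\int_\sigma^\infty\varrho$, so that $H(\sigma)=\bar\Phi(z)$. The Mills bound $\phi(z)\le(1+z_+)\bar\Phi(z)$ gives

$$S'(z)=\frac{\phi(z)}{\varrho(\sigma)}\le(1+z_+)\frac{H(\sigma)}{\varrho(\sigma)}. \tag{C1}$$

In case (a), $H\le C\varrho$, and (11) follows.

In case (b), for $t\ge0$ we have

$$\varrho(\sigma+t)\le C(1+t)\,e^{-t(\sigma+1/2)/2}\,\varrho(\sigma),$$

so that $H(\sigma)\le C\varrho(\sigma)/(1+\sigma)$. Moreover,

$$e^{-z_+^2/2}\ge\bar\Phi(z)=H(\sigma)\ge e^{-C(1+\sigma)^2},$$

whence $z_+\le C(1+\sigma)$. Inserting both bounds in (C1) gives $S'\le C$. For related one-dimensional estimates on bounded perturbations of a Gaussian, see Ref. [13].
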